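\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\hh}{\mathrm{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\xd}{\mathbf{x}^\diamond}
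\newcommand{\Xd}{\mathbf{X}^\diamond}
\newcommand{\xo}{\mathbf{x}^\circ}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\re}{\mathcal{R}}

\begin{document}

\title{Restricted Stability Makes Sparse Phase Retrieval Tractable:\\ Statistical Guarantee, Optimality Theory and Convergent Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sparse phase retrieval (PR) seeks an $s$-sparse signal from the intensities of few linear measurements. In compressed sensing, a deterministic condition on sparse vectors guarantees efficient recovery. Its counterpart in PR, restricted stability, is known to guarantee identifiability and local convergence. We prove that it also guarantees recovery in polynomial time, for both real and complex signals. The stability constant must exceed $\sqrt{2/(\pi e)}$ in the real case and $1/e$ in the complex case, and no small set of rows may carry much energy.
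Under these conditions at order $s^{O(\log s)}$, which does not depend on the ambient dimension, every $s$-sparse signal is recovered despite a constant fraction of adversarial outliers. Order $O(s^2)$, the conjectured limit even for Gaussian designs, suffices for smoothed signals with oblivious outliers, and for every signal under one additional upper bound.
The main step reduces approximate global optimality to polynomially many small eigenvalue problems. The algorithm converges linearly. Under a fourth-moment bound on the design, it attains the rate $\sqrt{s\log(ep/s)/n}$ for symmetric noise of small enough scale, with no moment assumption on the noise.
\end{abstract}

\section{Introduction}

Phase retrieval (PR) arises whenever a detector records intensities and loses phases. In the sparse version, an unknown $\xd\in\mathbb{H}^p$ ($\mathbb{H}=\mathbb{R}$ or $\mathbb{C}$) with at most $s$ nonzero entries is to be found from
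\begin{equation}\label{model}
b_i=|\ba_i^\hh\xd|^2+\varepsilon_i,\quad 1\le i\le n.
\end{equation}
The vectors $\ba_i\in\mathbb{H}^p$ form the design, the numbers $\varepsilon_i\in\mathbb{R}$ account for noise and outliers, and $p$ may be much larger than $n$.

\subsection{Literature Survey}

The theory of linear sparse recovery rests on the restricted isometry property \cite{CT}. If a matrix nearly preserves distances between sparse vectors, then every sparse signal can be recovered efficiently, however the matrix was produced.

For PR, conditions of the same kind include the stability condition of Eldar and Mendelson \cite{EM} and the phaseless isometry properties of \cite{VX,XX}. The best possible stability constants are determined in \cite{PHH}, and the low-rank analogue is studied in \cite{SX}. Such conditions control the global minimizers of nonconvex problems. They also give fast convergence from a good initial point \cite{DR}, but that point has to be obtained under other assumptions.

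Existing polynomial-time guarantees for sparse PR fall into three groups. The first uses random designs, typically with independent Gaussian or sub-Gaussian entries, and needs about $s^2\log p$ measurements \cite{LV,CLM,CM,XE}. There is evidence that the factor $s^2$ is unavoidable \cite{BB,AV}. The second uses designs built for a particular decoder \cite{IVW}. The third assumes a two-sided isometry on sparse matrices of higher rank, which is then verified for random designs or left as a hypothesis \cite{OYDS,CCG}.

Fan, Yan, Xiu and Liu \cite{FYXL} studied a regularized Huber estimator on a deterministic design. They proved consistency of its global minimizer for real signals with $p\log n=o(n)$, assuming among other things a stability constant above $1/2$. They also proved that their algorithm converges to a fixed point. They left open the case $p>n$, for which they conjectured the rate $\sqrt{s\log(p/s)/n}$, and the statistical quality of the computed point. This leads to the question studied here: does a numerical bound on the stability constant make sparse PR solvable efficiently?

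The difficulty is one of scale. Stability describes a design only up to a constant error, whereas one coordinate of a flat signal moves the usual screening statistics by about $1/s$. Remark \ref{rem-examples} shows how a stable design can exploit this.

\subsection{Our Contributions}

We call a design \emph{admissible of order $k$} if, on vectors with $k$ nonzero entries, its normalized stability constant exceeds
\begin{equation}\label{mu0}
\mu_0=\begin{cases}\sqrt{2/(\pi e)}\approx0.484,&\mathbb{H}=\mathbb{R},\\ 1/e\approx0.368,&\mathbb{H}=\mathbb{C},\end{cases}
\end{equation}
and small sets of rows carry little energy. Section \ref{sec-stab} gives the precise definition. Gaussian designs have constants close to $2/\pi$ and $1/2$, respectively. Three questions have to be settled. (i) Does stability on vectors control a convex loss on matrices? (ii) Can global optimality be checked without enumerating supports? (iii) Does this yield a fast and robust algorithm? Our answers are as follows.

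\begin{enumerate}
\item \textit{(Statistical Guarantee)} Every positive semidefinite matrix with small support that fits the data nearly as well as $\xd\bx^{\diamond\hh}$ is close to it, whatever its rank, see Theorem \ref{thm-error}.
\item \textit{(Optimality Theory)} Approximate optimality against all $\binom ps$ supports can be certified on $O(p)$ explicit supports whose size does not depend on $p$, see Theorems \ref{thm-ball} and \ref{thm-screen}.
\item \textit{(Convergent Algorithm)} A polynomial-time algorithm recovers every $s$-sparse signal on every admissible design of order $s^{O(\log s)}$. Order $O(s^2)$ suffices for smoothed signals, and for all signals under one more upper bound with an arbitrary constant. This is the main result, see Theorem \ref{thm-main}. Theorem \ref{thm-rate} adds the rate conjectured in \cite{FYXL}, for our estimator.
\end{enumerate}

To our knowledge, these are the first polynomial-time guarantees for sparse PR on general designs whose hypotheses involve only pairs of sparse vectors. We do not prove that a polynomial order suffices for every signal without the extra upper bound, and we do not claim that $\mu_0$ is optimal.

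\subsection{Outline}

Section \ref{sec-pre} introduces the conditions on the design. Section \ref{sec-stat} proves the error bound, and Section \ref{sec-opt} constructs the optimality certificates. Section \ref{sec-alg} presents and analyzes the algorithm. Section \ref{sec-con} lists open problems. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec-pre}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\re$ is the real part. For an index set $S$, the vector $\bx_S$ agrees with $\bx$ on $S$ and vanishes elsewhere, and $\bM_S$ is the principal submatrix on $S$. A matrix is \emph{supported on $S$} if it vanishes outside $S\times S$. We put $\|\bM\|_{(k)}=\max_{|S|\le k}\|\bM_S\|_2$. The operator $\mathcal{T}_m$ keeps $m$ entries of largest modulus and sets the others to zero.

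For $u\in\mathbb{R}^n$, write $\En u=\frac1n\sum_iu_i$. Products and scalar functions act entrywise on $\mathbb{R}^n$. Define
$$\A(\bH)=(\ba_i^\hh\bH\ba_i)_{i=1}^n,\qquad \A^*(\psi)=\frac1n\sum_{i=1}^n\psi_i\ba_i\ba_i^\hh,\qquad \Xd=\xd\bx^{\diamond\hh}.$$
The Huber function is $h_\alpha(u)=u^2/2$ for $|u|\le\alpha$ and $h_\alpha(u)=\alpha|u|-\alpha^2/2$ otherwise.

Let $d=\dist(\by,\bx)=\min_{|c|=1}\|\by-c\bx\|$. If $\bx^\hh\by\ge0$, then $d=\|\by-\bx\|$ and $\|\by\by^\hh-\bx\bx^\hh\|_*=d\,\|\by+\bx\|$. Hence, for all $\bx$ and $\by$,
\begin{equation}\label{dist}
d\max\{\|\bx\|,\,2\|\bx\|-d\}\le\|\by\by^\hh-\bx\bx^\hh\|_*\le d\,(2\|\bx\|+d).
\end{equation}

\subsection{Restricted Stability}\label{sec-stab}

Fix $\nu,\theta\in(0,1)$, and throughout the paper put
$$\mu=\mu_0+\nu,\qquad\delta=\nu/250.$$
The design is \emph{admissible of order $k$} if the following hold whenever $|\supp(\bx)\cup\supp(\by)|\le k$.
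\begin{itemize}
\item[(A1)] $\mu\|\bx\bx^\hh-\by\by^\hh\|_*\le\En|\A(\bx\bx^\hh-\by\by^\hh)|\le\|\bx\bx^\hh-\by\by^\hh\|_*$.
\item[(A2)] $\frac1n\sum_{i\in I}|\ba_i^\hh\bx|^2\le\delta\|\bx\|^2$ for every set $I$ of at most $\theta n$ rows.
\end{itemize}
For real vectors, the lower bound in (A1) is the stability condition of \cite{EM,FYXL}, restricted to sparse vectors. The upper bound fixes the scale, in place of the unit rows used in \cite{FYXL}. Condition (A2) limits the influence of outliers. Note that $\mu-3\delta>1/3$.

Let $\bH$ be Hermitian and supported on at most $k$ indices, and let $|I|\le\theta n$. The spectral decomposition of $\bH$ gives
\begin{equation}\label{upper}
\En|\A(\bH)|\le\|\bH\|_*,\qquad\En[1_I|\A(\bH)|]\le\delta\|\bH\|_*.
\end{equation}
The upper bound in (A1) also gives $\|\A^*(\psi)\|_{(k)}\le\|\psi\|_\infty$.

One of our three settings uses a further upper bound, in which $K\ge1$ is any constant.
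\begin{itemize}
\item[(A3)] $\En|\A(\bH)|\le K\|\bH\|_F$ for every Hermitian $\bH$ with zero diagonal and at most $k$ nonzero entries.
\end{itemize}

\begin{remark}\label{rem-examples}
For a standard Gaussian row, the population value of the lower constant in (A1) is $2/\pi$ or $1/2$ \cite{PHH}. By Bernstein's inequality and a standard net argument, a slightly rescaled Gaussian design satisfies (A1)--(A3) with high probability, with $\nu=0.1$ and absolute constants $\theta,K$, once $n\ge Ck\log p$.

Admissibility survives adversarial changes of the design. Suppose that $\frac1n\sum_i|(\ba_i'-\ba_i)^\hh\bx|^2\le c^2\|\bx\|^2$ for all $k$-sparse $\bx$. Then each constant in (A1) and (A2) changes by at most $2c+c^2$. For example, fix a flat unit signal and a Gaussian design, and multiply the entries outside the support by $1+c$ in the rows with $b_i>1$. This raises the screening score $\frac1n\sum_ib_i|a_{il}|^2$ of every wrong coordinate by a constant, while the advantage of a correct coordinate is of order $1/s$. Thus diagonal screening can fail completely on an admissible design.
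\end{remark}

\subsection{Auxiliary Lemmas}

The first lemma expresses the known fact that hard thresholding at an enlarged sparsity level is almost nonexpansive, see \cite{JTK}. The second is a special case of a sublevel set estimate of Carbery, Christ and Wright \cite{CCW}.

\begin{lemma}\label{lem-ht}
Let $\bx$ be $s$-sparse and $m>s$. If $U$ contains $\supp(\bx)$ and the indices kept by $\mathcal{T}_m(\bz)$, then
$$\|\mathcal{T}_m(\bz)-\bx\|\le\big(1+\sqrt{s/(m-s)}\big)\|\bz_U-\bx\|.$$
\end{lemma}

\begin{lemma}\label{lem-sub}
Let $P:[0,1]^2\to\mathbb{R}$ be twice continuously differentiable with $\partial_1\partial_2P\ge1$. Then the set $\{|P|\le t\}$ has area at most $4t^{1/3}$ for every $t>0$.
\end{lemma}

\section{Statistical Guarantee}\label{sec-stat}

We measure the noise after discarding its $\theta n$ largest entries, and the fit by absolute deviations:
$$\eta=\min_{|O|\le\theta n}\frac1n\sum_{i\notin O}|\varepsilon_i|,\qquad L(\bX)=\En|\A(\bX)-\bb|.$$
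In particular, $\eta=0$ if the data are exact apart from $\theta n$ arbitrary outliers.

We first pass from vectors to matrices of any rank. The tool is Gaussian rounding, in the spirit of Nesterov's $\pi/2$ theorem \cite{Nes}.

\begin{lemma}\label{lem-lift}
Assume (A1). If $\bX\succeq\mathbf{0}$ and $\bx$ are supported on a common set of at most $k$ indices, then
$$\En|\A(\bX-\bx\bx^\hh)|\ge\nu\|\bX-\bx\bx^\hh\|_*.$$
\end{lemma}

\begin{proof}
The matrix $\bH=\bX-\bx\bx^\hh$ has at most one negative eigenvalue. Hence $\bH=\bY-\bz\bz^\hh$, where $\bY\succeq\mathbf{0}$ and $\bz$ are supported on the same set, and $\bY\bz=\mathbf{0}$. Let $\bg$ be $\bY^{1/2}$ times a standard Gaussian vector in $\mathbb{H}^p$. Since $\bg\perp\bz$, we have
$$\mathbb{E}\|\bg\bg^\hh-\bz\bz^\hh\|_*=\mathrm{tr}\,\bY+\|\bz\|^2=\|\bH\|_*.$$

Put $u=\A(\bY)$ and $w=\A(\bz\bz^\hh)$. Then $|\ba_i^\hh\bg|^2$ has the law of $u_i|\zeta|^2$, where $\zeta$ is standard Gaussian in $\mathbb{H}$ with $\mathbb{E}|\zeta|^2=1$. Direct integration gives $\mathbb{E}\big||\zeta|^2-1\big|=2\mu_0$. Splitting off $\min\{u_i,w_i\}(|\zeta|^2-1)$, we obtain
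$$\mathbb{E}\big|u_i|\zeta|^2-w_i\big|\le2\mu_0\min\{u_i,w_i\}+|u_i-w_i|\le\mu_0(u_i+w_i)+|u_i-w_i|.$$
Apply (A1) to the pair $(\bg,\bz)$ and take expectations. Since $\En(u+w)\le\|\bH\|_*$, this yields $\mu\|\bH\|_*\le\mu_0\|\bH\|_*+\En|\A(\bH)|$.
\end{proof}

\begin{theorem}\label{thm-error}(Error bound)
Let the design be admissible of order $k$. Let $\bX\succeq\mathbf{0}$ and $\xd$ be supported on a common set of at most $k$ indices. Then
\begin{equation}\label{err}
248\,\delta\,\|\bX-\Xd\|_*-2\eta\le L(\bX)-L(\Xd)\le\|\bX-\Xd\|_*.
\end{equation}
If $\bX$ has rank at most one, then $248\,\delta$ may be replaced by $1/3$.
\end{theorem}

\begin{proof}
Put $w=\A(\bX-\Xd)$, and let $O$ attain the minimum defining $\eta$. The difference $|w_i-\varepsilon_i|-|\varepsilon_i|$ is at most $|w_i|$. It is at least $-|w_i|$ on $O$, and at least $|w_i|-2|\varepsilon_i|$ off $O$. So (\ref{upper}) gives the upper bound in (\ref{err}), together with
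$$L(\bX)-L(\Xd)\ge\En|w|-2\delta\|\bX-\Xd\|_*-2\eta.$$
Now use Lemma \ref{lem-lift} and $\nu=250\delta$. In the rank-one case, use (A1) and $\mu-2\delta>1/3$.
\end{proof}

\section{Optimality Theory}\label{sec-opt}

By Theorem \ref{thm-error}, it is enough to find a positive semidefinite matrix with small support whose loss is nearly that of $\Xd$. We work with the convex Huber loss
$$f(\bX)=\frac1\alpha\,\En h_\alpha(\A(\bX)-\bb),\qquad L-\frac\alpha2\le f\le L.$$
Its negative gradient always lies in the set
$$\mathcal{M}=\{\A^*(\psi):\|\psi\|_\infty\le1\},$$
and $\|\bM\|_{(k)}\le1$ for every $\bM\in\mathcal{M}$.

A \emph{search rule of width $m$} assigns to each $\bM\in\mathcal{M}$ a list of index sets of size at most $m$. Let $\Lambda(\bM)$ be the maximum of $0$ and of $\lambda_{\max}(\bM_S)$ over the listed sets $S$. The rule is \emph{accurate for $\xd$} if
\begin{equation}\label{accurate}
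\bx^{\diamond\hh}\bM\xd\le(\Lambda(\bM)+\delta)\|\xd\|^2\quad\text{for all }\bM\in\mathcal{M}.
\end{equation}
For an accurate rule and any $R\ge\|\xd\|^2$, convexity gives
\begin{equation}\label{cert}
f(\bX)-f(\Xd)\le R\Lambda(\bM)-\langle\bM,\bX\rangle+\delta R,\qquad\bM=-\nabla f(\bX).
\end{equation}
The right-hand side is computable. If it is small, it certifies that $\bX$ is nearly as good as $\Xd$. Otherwise the rule supplies a sparse descent direction. We now construct two accurate rules.

\subsection{Arbitrary Signals}

Put
$$\rho=\frac{\delta}{4s},\qquad r=\Big\lceil\frac{3\log(2s)}{\delta}\Big\rceil.$$
Join two distinct indices $j,l$ by an edge if $|M_{jl}|>\rho$. The \emph{ball rule} lists the $p$ balls of radius $r$ in this graph. Thresholding the entries is a familiar device in sparse principal component analysis \cite{DM,DZZ}. Taking a logarithmic number of power steps from a single vertex follows the approach of \cite{ABS} to small-set expansion.

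\begin{theorem}\label{thm-ball}(Localization)
Let the design be admissible of order $k$, and assume one of the following:
\begin{enumerate}[(a)]
\item $k\ge2m$, where $m=\lceil\rho^{-2}\rceil^{r}$;
\item (A3) holds and $k\ge2m$, where $m=\lceil K^2\rho^{-2}\rceil$.
\end{enumerate}
Then the ball rule has width $m$ and is accurate for every $s$-sparse vector.
\end{theorem}

\begin{proof}
Fix $\bM=\A^*(\psi)\in\mathcal{M}$.

\textit{Step 1)}. We bound the width. In case (a), put $D=\lceil\rho^{-2}\rceil$. If a vertex had $D$ neighbors, the principal submatrix on these $D+1\le k$ indices would have a column of norm larger than $\rho\sqrt D\ge1$. This contradicts $\|\bM\|_{(k)}\le1$. So all degrees are at most $D-1$, and each ball has at most $D^r$ vertices.

In case (b), suppose that the graph has $m$ distinct edges. Let $\bH$ agree with $\bM$ on the corresponding $2m$ entries and vanish elsewhere. By (A3),
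$$\|\bH\|_F^2=\langle\bM,\bH\rangle=\En[\psi\A(\bH)]\le K\|\bH\|_F.$$
This gives $2m\rho^2\le K^2$, which is false. So there are at most $m-1$ edges, and each ball has at most $m$ vertices.

\textit{Step 2)}. We prove accuracy. Let $\Gamma$ be a nonempty set of at most $s$ indices. Obtain $\mathbf{N}$ from $\bM_\Gamma$ by setting to zero the off-diagonal entries of modulus at most $\rho$. Then
\begin{equation}\label{light}
\|\bM_\Gamma-\mathbf{N}\|_2\le\rho s=\delta/4.
\end{equation}
Hence $\bB=\mathbf{N}+(1+\delta/4)\mathbf{I}$ is positive semidefinite. Its diagonal is positive, and its largest eigenvalue $\lambda$ lies in $(0,3]$. Since $\mathrm{tr}\,\bB^{2r}\ge\lambda^{2r}$, some $j\in\Gamma$ satisfies $(\bB^{2r})_{jj}\ge\lambda^{2r}/s$.

Put $\bv=\bB^r\be_j$. The numbers $(\bB^t)_{jj}$ are the moments of a probability measure on $[0,\infty)$, so Jensen's inequality gives
$$\frac{\bv^\hh\bB\bv}{\|\bv\|^2}=\frac{(\bB^{2r+1})_{jj}}{(\bB^{2r})_{jj}}\ge\big((\bB^{2r})_{jj}\big)^{1/(2r)}\ge\lambda s^{-1/(2r)}\ge\lambda-\frac{3\log s}{2r}\ge\lambda-\frac\delta2.$$
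Removing the shift and using (\ref{light}) twice, we get
$$\frac{\bv^\hh\bM_\Gamma\bv}{\|\bv\|^2}\ge\lambda_{\max}(\bM_\Gamma)-\delta.$$
The nonzero off-diagonal entries of $\bB$ lie on edges of the graph. So $\bv$ is supported in the ball $S$ of radius $r$ around $j$, and $\lambda_{\max}(\bM_S)\ge\lambda_{\max}(\bM_\Gamma)-\delta$. Taking $\Gamma\supseteq\supp(\xd)$ proves (\ref{accurate}).
\end{proof}

\begin{remark}
Thresholding may greatly increase the norm of a submatrix much larger than $s\times s$. For this reason the thresholded matrix only proposes supports, and all eigenvalues are computed from $\bM$ itself. The power iteration takes place on the unknown set $\Gamma$ and appears only in the proof.
\end{remark}

\subsection{Smoothed Signals}

A large radius is needed only when the design cancels most of the correlations between the coordinates of the signal. We show that stability prevents such cancellation from surviving a small perturbation of the signal.

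In the \emph{smoothed model}, in the sense of \cite{ST}, fix any nonzero $s$-sparse vector $\xo$ and any $\sigma\in(0,1]$. The signal is
$$x_l^\diamond=(1+\sigma\xi_l)x_l^\circ,\qquad\xi_1,\dots,\xi_p\ \text{independent and uniform on }[0,1].$$
Thus the design, the support and the phases remain worst-case. The noise is oblivious: a set $O$ of at most $\theta n$ rows, arbitrary values $b_i$ for $i\in O$, and errors $|\varepsilon_i|\le\|\xo\|^2$ for $i\notin O$ are fixed before $\xi$ is drawn.

For $R>0$, put $B=2R/\theta$. Fix an odd, twice continuously differentiable function $\varphi_R$ such that $\varphi_R(u)=u$ for $|u|\le B$, $\varphi_R$ is constant on $[2B,\infty)$, and
$$|\varphi_R|\le2B,\qquad|\varphi_R'|\le1,\qquad|\varphi_R''|\le2/B.$$
For each index $j$, define
$$\mathbf{c}^{j,R}=\frac1n\sum_{i=1}^n\varphi_R(b_i)\frac{\overline{a_{ij}}}{\max\{1,|a_{ij}|^2\}}\,\ba_i.$$
Let $S_{j,R}$ consist of $j$ and the indices of the $m-1$ entries of $\mathbf{c}^{j,R}$ of largest modulus.

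\begin{theorem}\label{thm-screen}(Screening)
For $\beta\in(0,1)$, put $t=(\beta\delta^2/256)^3$ and $m=\lceil(3072\,s/(\theta\delta t\sigma^2))^2\rceil$. Let the design be admissible of order $k\ge m$, and let $R$ be the power of two in $[4\|\xo\|^2,8\|\xo\|^2)$. In the smoothed model, with probability at least $1-\beta$, every rule whose lists contain $S_{1,R},\dots,S_{p,R}$ is accurate for $\xd$.
\end{theorem}

\begin{proof}
Choose $j$ with $|x_j^\circ|\ge\|\xo\|/\sqrt s$, and write $\mathbf{c}=\mathbf{c}^{j,R}$ and $\varphi=\varphi_R$. Note that $\|\xo\|\le\|\xd\|\le2\|\xo\|$.

\textit{Step 1)}. We bound a mixed derivative from below. Fix $l\ne j$ in $\supp(\xo)$, and put
$$u_i=\overline{a_{ij}}\,\frac{x_j^\circ}{|x_j^\circ|},\qquad v_i=\overline{a_{il}}\,\frac{x_l^\circ}{|x_l^\circ|},\qquad z_i=\ba_i^\hh\xd,\qquad P(\xi)=\En\Big[\varphi(\bb)\frac{\re(u\bar v)}{\max\{1,|u|^2\}}\Big].$$
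The number $P$ is the real part of a unimodular multiple of $c_l$, so $|c_l|\ge|P|$.

Let $\be'$ and $\be''$ be the coordinate vectors $\be_j$ and $\be_l$ multiplied by the phases of $x_j^\circ$ and $x_l^\circ$. Condition (A1) for the pair $(\be'\pm\be'')/2$ gives $\En|\re(u\bar v)|\ge\mu$. Since $\En\max\{1,|u|^2\}\le2$, Cauchy's inequality yields
\begin{equation}\label{qlow}
\En Q\ge\frac{\mu^2}2,\qquad\text{where}\quad Q_i=\frac{\re(u_i\bar v_i)^2}{\max\{1,|u_i|^2\}}\le|v_i|^2.
\end{equation}
The values $b_i$ with $i\in O$ do not depend on $\xi$. For $i\notin O$,
$$\frac{\partial^2\varphi(b_i)}{\partial\xi_j\partial\xi_l}=\sigma^2|x_j^\circ x_l^\circ|\Big[2\varphi'(b_i)\re(u_i\bar v_i)+4\varphi''(b_i)\re(\bar z_iu_i)\re(\bar z_iv_i)\Big].$$
Let $J=\{i:|z_i|^2>R/\theta\}$. Since $\En|z|^2\le R$, we have $|J|\le\theta n$.

If $i\notin O\cup J$, then $|b_i|<B$ and the bracket equals $2\re(u_i\bar v_i)$. If $i\in J\setminus O$, the bracket has modulus at most $26|u_i||v_i|$, because $\varphi''(b_i)\ne0$ forces $|z_i|^2\le3B$. By (\ref{qlow}) and (A2), for every value of $\xi$,
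$$\frac{1}{\sigma^2|x_j^\circ x_l^\circ|}\frac{\partial^2P}{\partial\xi_j\partial\xi_l}\ge2\En Q-2\En[1_{O\cup J}|v|^2]-26\En[1_J|v|^2]\ge\mu^2-30\delta>\frac1{12}.$$
The last inequality uses $\delta<\mu/250$ and $\mu>1/e$.

\textit{Step 2)}. We show that most of the signal lies on large entries of $\mathbf{c}$. Call $l\ne j$ \emph{significant} if $|x_l^\circ|\ge\delta\|\xo\|/(8\sqrt s)$, and put $\kappa=t\sigma^2\delta\|\xo\|^2/(96s)$. For significant $l$ we have $\kappa\le t\sigma^2|x_j^\circ x_l^\circ|/12$. Condition on all variables except $\xi_j$ and $\xi_l$. Lemma \ref{lem-sub} then gives
$$\mathbb{P}(|c_l|\le\kappa)\le4t^{1/3}=\beta\delta^2/64.$$
By Markov's inequality, with probability at least $1-\beta$ the significant indices with $|c_l|\le\kappa$ contribute at most $\delta^2\|\xo\|^2/64$ to $\|\xo\|^2$. The indices $l\ne j$ that are not significant contribute at most the same amount.

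\textit{Step 3)}. We count the large entries. For every $k$-sparse unit vector $\bv$, (A1) gives $|\bv^\hh\mathbf{c}|\le2B<32\|\xo\|^2/\theta\le\kappa\sqrt m$. So fewer than $m$ entries of $\mathbf{c}$ exceed $\kappa$ in modulus, and their indices all lie in $S=S_{j,R}$. On the event of Step 2,
$$\|\xd-\xd_S\|^2\le4\cdot\frac{\delta^2}{32}\|\xo\|^2\le\frac{\delta^2}4\|\xd\|^2.$$
For every $\bM\in\mathcal{M}$, it follows that
$$\bx^{\diamond\hh}\bM\xd\le(\xd_S)^\hh\bM\xd_S+2\|\xd\|\|\xd-\xd_S\|\le(\Lambda(\bM)+\delta)\|\xd\|^2.\qedhere$$
\end{proof}

\section{Convergent Algorithm}\label{sec-alg}

\subsection{Greedy Lifting and Refinement}

Algorithm \ref{alg} first applies the conditional gradient method \cite{Jag} to $f$, with directions supplied by a search rule. It then applies a thresholded subgradient method to $\ell(\by)=L(\by\by^\hh)$, with geometrically decreasing steps as in \cite{DDMP}. The subgradient is
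$$\bg(\by)=2\A^*\big(\mathrm{sign}(\A(\by\by^\hh)-\bb)\big)\by.$$
The parameters, which we have not optimized, are
$$\gamma=\theta\delta^2,\qquad T=\lceil\gamma^{-1}\log(1/\delta)\rceil,\qquad s_1=(10^6+1)s,\qquad q=0.996.$$
The scale of the signal is estimated by the trimmed mean $\hat b=\min_{|I|\le\theta n}\frac1n\sum_{i\notin I}|b_i|$. Let $\mathcal{G}$ be the set of integer powers of two in $[\hat b/2,24\hat b]$, which has at most six elements. The \emph{screening rule} lists the sets $S_{j,R}$ for all $1\le j\le p$ and $R\in\mathcal{G}$.

\begin{algorithm}[ht]
\caption{Greedy lifting and refinement for (\ref{model})}\label{alg}
\KwIn{Data $\{\ba_i,b_i\}$, parameters $s,\nu,\theta$, a search rule, an integer $N$.}
\For{$R\in\mathcal{G}$}{
(\textit{Step 1}) Set $\alpha=2\delta R$ and $\bX^0=\mathbf{0}$. For $0\le t<T$, compute $\bM=-\nabla f(\bX^t)$ and
$$\bX^{t+1}=(1-\gamma)\bX^t+\gamma R\,\bv\bv^\hh.$$
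Here $\bv$ is a unit vector on a listed set with $\bv^\hh\bM\bv=\Lambda(\bM)$ if $\Lambda(\bM)>0$, and $\bv=\mathbf{0}$ otherwise.

(\textit{Step 2}) Let $\bz\bz^\hh$ be the leading term of the spectral decomposition of $\bX^T$, and set $\by^0=\mathcal{T}_{s_1}(\bz)$. For $0\le t<N$, compute
$$\by^{t+1}=\mathcal{T}_{s_1}\Big(\by^t-\frac{q^t}{120}\,\bg(\by^t)\Big).$$
}
\KwOut{A minimizer $\hat\bx$ of $\ell$ among $\mathbf{0}$ and all vectors $\by^t$ computed above.}
\end{algorithm}

For fixed $\nu$ and $\theta$, either rule requires $O(p)$ eigenvalue computations on matrices of size at most $p$. The remaining work is polynomial in $n$ and $p$ and linear in $N$. The degree of the polynomial is absolute, and in particular does not depend on $s$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm-main}(Polynomial-time recovery)
There is a constant $C$, depending only on $\nu$ and $\theta$ (and on $K$ in setting (II)), with the following property. Let the design be admissible of order $k$, and consider one of three settings:
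\begin{enumerate}[(I)]
\item $k\ge(2s)^{C\log(2s)}$, and the ball rule is used;
\item $k\ge Cs^2$, (A3) holds, and the ball rule is used;
\item $k\ge Cs^2\sigma^{-4}\beta^{-6}$, the data follow the smoothed model, and the screening rule is used.
\end{enumerate}
Then the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|\xd\|\,\dist(\hat\bx,\xd)\le\|\hat\bx\hat\bx^\hh-\Xd\|_*\le2q^N\|\xd\|^2+\frac{756}{\nu}\,\eta.
\end{equation}
In settings (I) and (II), this holds for every $s$-sparse $\xd$ and every $\varepsilon\in\mathbb{R}^n$. In setting (III), it holds with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Let $m$ be the width in Theorem \ref{thm-ball} or Theorem \ref{thm-screen}, and choose $C$ so that $k\ge Tm+3s_1$. The first inequality in (\ref{main}) is part of (\ref{dist}). We prove the second in four steps.

\textit{Step 1)}. We dispose of large noise and find the scale. All candidates for $\hat\bx$ are $s_1$-sparse. By Theorem \ref{thm-error}, every candidate $\by$ satisfies
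\begin{equation}\label{select}
\|\hat\bx\hat\bx^\hh-\Xd\|_*\le3\big(\ell(\by)-\ell(\xd)+2\eta\big)\le3\|\by\by^\hh-\Xd\|_*+6\eta.
\end{equation}
If $\eta\ge\delta\|\xd\|^2$, the choice $\by=\mathbf{0}$ proves (\ref{main}). So assume that $\eta<\delta\|\xd\|^2$.

Let $O$ attain the minimum defining $\eta$. Taking $I=O$ in the definition of $\hat b$ gives $\hat b\le\|\xd\|^2+\eta$. For arbitrary $I$, summing outside $I\cup O$ and using (A1) and (A2) gives $\hat b\ge(\mu-2\delta)\|\xd\|^2-\eta$. Hence
\begin{equation}\label{scale}
\|\xd\|^2/3\le\hat b\le2\|\xd\|^2.
\end{equation}
So $\mathcal{G}$ contains every power of two in $[\|\xd\|^2,8\|\xd\|^2]$, including the one in Theorem \ref{thm-screen}. The search rule is therefore accurate for $\xd$, in setting (III) on the event of that theorem. From now on, consider the run with $\|\xd\|^2\le R<2\|\xd\|^2$.

\textit{Step 2)}. We analyze the greedy iterations. Each $\bX^t$ is positive semidefinite, has trace at most $R$, and is supported on at most $tm$ indices. Put $\bZ=R\bv\bv^\hh$ and $w=\A(\bZ-\bX^t)$. By (\ref{upper}), $\En|w|\le2R$. So $I=\{i:|w_i|>2R/\theta\}$ has at most $\theta n$ elements, and $\En[1_I|w|]\le2\delta R$.

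The first-order Taylor remainder of $h_\alpha/\alpha$ at an increment $u$ is at most $\min\{u^2/(2\alpha),2|u|\}$. We use the first bound off $I$ and the second on $I$. Since $\alpha=2\delta R$ and $\gamma=\theta\delta^2$,
$$f(\bX^{t+1})-f(\bX^t)+\gamma\langle\bM,\bZ-\bX^t\rangle\le\frac{\gamma^2}{2\alpha}\cdot\frac{4R^2}{\theta}+4\gamma\delta R=5\gamma\delta R.$$
Let $G_t=f(\bX^t)-f(\Xd)$. Because $\langle\bM,\bZ\rangle=R\Lambda(\bM)$, the certificate (\ref{cert}) gives
$$G_{t+1}\le(1-\gamma)G_t+6\gamma\delta R.$$
Also $G_0\le\En\A(\Xd)\le R$. Hence $G_T\le7\delta R$, and $L(\bX^T)-L(\Xd)\le8\delta R\le16\delta\|\xd\|^2$. Theorem \ref{thm-error} now yields
$$\|\bX^T-\Xd\|_*\le\tfrac{18}{248}\|\xd\|^2.$$
The matrix $\bz\bz^\hh$ is a best rank-one approximation of $\bX^T$ in the nuclear norm, so $\|\bz\bz^\hh-\Xd\|_*\le\frac{36}{248}\|\xd\|^2$. By (\ref{dist}) and Lemma \ref{lem-ht},
\begin{equation}\label{init}
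\dist(\by^0,\xd)\le1.001\cdot\tfrac{36}{248}\|\xd\|\le\|\xd\|/6.
\end{equation}

\textit{Step 3)}. We analyze the refinement. Put $r_t=q^t\sqrt R/6$, so that $r_t\le q^t\|\xd\|/4$. We claim that
\begin{equation}\label{induct}
\dist(\by^t,\xd)\le r_t\ \text{ and }\ \eta\le r_t\|\xd\|/40\quad\Longrightarrow\quad\dist(\by^{t+1},\xd)\le r_{t+1}.
\end{equation}
Write $\by=\by^t$, let $\bx$ be the unimodular multiple of $\xd$ closest to $\by$, and put $\bh=\by-\bx$ and $d=\|\bh\|$. We have
\begin{equation}\label{expand}
|\ba_i^\hh\bx|^2=|\ba_i^\hh\by|^2-2\re(\bh^\hh\ba_i\ba_i^\hh\by)+|\ba_i^\hh\bh|^2.
\end{equation}
Subtract $b_i$, multiply by the sign of $|\ba_i^\hh\by|^2-b_i$, and average. This gives $\ell(\bx)\ge\ell(\by)-\re(\bh^\hh\bg(\by))-d^2$. By Theorem \ref{thm-error}, (\ref{dist}) and $d\le\|\bx\|/4$,
$$\re(\bh^\hh\bg(\by))\ge\tfrac13d(2\|\bx\|-d)-2\eta-d^2\ge\tfrac13d\|\bx\|-2\eta.$$

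Let $U$ consist of the supports of $\bx$ and $\by$ and the indices kept in $\by^{t+1}$. Then $|U|\le k$, so $\|\bg(\by)_U\|\le2\|\by\|\le\frac52\|\bx\|$. The step length is $\tau=cr_t/\|\bx\|$, where $c=\|\bx\|/(20\sqrt R)\in[1/(20\sqrt2),1/20]$. Therefore
$$\|\bh-\tau\bg(\by)_U\|^2\le d^2-\tfrac23cdr_t+\tfrac{25}4c^2r_t^2+\frac{4cr_t\eta}{\|\bx\|}.$$
On $[0,r_t]$, the right-hand side is largest at $d=r_t$. In the stated range of $c$ we have $\frac23c-\frac{25}4c^2\ge0.015$, and the last term is at most $0.005r_t^2$. So the right-hand side is at most $0.99r_t^2$. Lemma \ref{lem-ht} and $1.001\sqrt{0.99}<q$ prove (\ref{induct}).

\textit{Step 4)}. Let $t$ be the first index at most $N$ with $r_t<40\eta/\|\xd\|$, and let $t=N$ if there is none. By (\ref{init}) and (\ref{induct}), $\dist(\by^t,\xd)\le r_t$. Then (\ref{dist}) gives
$$\|\by^t(\by^t)^\hh-\Xd\|_*\le\tfrac94\|\xd\|r_t\le\tfrac9{16}q^N\|\xd\|^2+90\eta.$$
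Substituting this into (\ref{select}) proves (\ref{main}).
\end{proof}

\begin{remark}
Gaussian designs satisfy (A1)--(A3) with $n=O(k\log p)$. An order $s^{2-c}$ in setting (II) would therefore give polynomial-time recovery from $O(s^{2-c}\log p)$ Gaussian measurements, against the evidence in \cite{BB,AV}. The order in setting (I) is $p^{o(1)}$ when $\log^2(2s)=o(\log p)$.
\end{remark}

\subsection{Convergence Rate under Random Noise}

The bound (\ref{main}) allows adversarial noise, so it does not improve with $n$. For symmetric noise, the errors can be averaged out by gradient steps on the Huber loss of \cite{FYXL}. In this subsection $\alpha$ is chosen at the scale of the noise. Starting from $\by^0=\hat\bx$, iterate
\begin{equation}\label{huber}
\by^{t+1}=\mathcal{T}_{s_2}\Big(\by^t-2\tau\A^*\big(h_\alpha'(\A(\by^t(\by^t)^\hh)-\bb)\big)\by^t\Big).
\end{equation}
For a given $K_4\ge1$, the parameters are
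$$c_1=\frac\nu{14400},\quad c_2=\frac{c_1}{384K_4^2},\quad c_3=\frac{c_1c_2}{16},\quad\tau=\frac{c_2}{\hat b},\quad s_2=s_1+\lceil s/c_3^2\rceil.$$

\begin{theorem}\label{thm-rate}(Convergence rate)
There are $c,C>0$, depending only on $\nu$ and $K_4$, with the following property. In setting (I) or (II), assume that $k\ge3s_2$ and that $\frac1n\sum_i|\ba_i^\hh\bv|^4\le K_4\|\bv\|^4$ for all $3s_2$-sparse $\bv$. Let the errors be independent and symmetric with $\mathbb{P}(|\varepsilon_i|>\alpha/2)\le\theta/2$. Suppose that
$$2q^N\|\xd\|^2\le\alpha\le c\|\xd\|^2,\qquad n\ge Cs\log(ep/s).$$
Then, with probability at least $1-e^{-\theta^2n/2}-(ep/s)^{-s}$, the iterates (\ref{huber}) satisfy
$$\dist(\by^t,\xd)\le\frac{C\alpha}{\|\xd\|}\Big((1-c)^t+\sqrt{\frac{s\log(ep/s)}n}\Big)\quad\text{for all }t\ge0.$$
\end{theorem}

\begin{proof}
\textit{Step 1)}. By Hoeffding's inequality, with probability at least $1-e^{-\theta^2n/2}$ at most $\theta n$ errors exceed $\alpha/2$ in modulus. Then $\eta\le\alpha/2$, so (\ref{scale}) holds for small $c$, and (\ref{main}) gives $\dist(\by^0,\xd)\le\bar r:=400\alpha/(\nu\|\xd\|)$.

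Put $\mathbf{W}=\A^*(h_\alpha'(-\varepsilon))$ and $\omega=\|\mathbf{W}\|_{(3s_2)}$. The variables $h_\alpha'(-\varepsilon_i)$ are independent, centered and bounded by $\alpha$. For a fixed $3s_2$-sparse unit vector $\bv$, Hoeffding's inequality gives
$$\mathbb{P}(|\bv^\hh\mathbf{W}\bv|>u)\le2\exp\big(-nu^2/(2K_4\alpha^2)\big).$$
Take a union bound over all supports and over a $1/4$-net of each unit sphere. With probability at least $1-(ep/s)^{-s}$, this yields $\omega\le C'\alpha\sqrt{s\log(ep/s)/n}$, where $C'$ depends only on $\nu$ and $K_4$. For large $C$ we then have $\omega\le c_3\alpha$.

\textit{Step 2)}. Let $\by$ be $s_2$-sparse, define $\bx,\bh,d$ as before (\ref{expand}), and suppose that $d\le\bar r$. For small $c$ we have $\bar r\le c_1\|\bx\|/(6K_4)$. Put $w=\A(\by\by^\hh-\Xd)$ and $D=\|\by\by^\hh-\Xd\|_*$. By (\ref{dist}) and the fourth-moment bound,
$$d\|\bx\|\le D\le3d\|\bx\|\le1200\alpha/\nu,\qquad\En w^2\le K_4D^2.$$
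The gradient in (\ref{huber}) equals $\bg_0+2\mathbf{W}\by$, where $\bg_0=2\A^*(\psi)\by$ and $\psi=h_\alpha'(w-\varepsilon)-h_\alpha'(-\varepsilon)$. For all $i$ we have $|\psi_i|\le|w_i|$ and $\psi_iw_i\ge0$. If $|\varepsilon_i|\le\alpha/2$, then also $\psi_iw_i\ge h_{\alpha/2}(w_i)$. Jensen's inequality, (A1) and (\ref{upper}) give
$$\En[\psi w]\ge h_{\alpha/2}(D/3)\ge\frac D6\min\Big\{\frac D3,\frac\alpha2\Big\}\ge c_1D^2.$$
By (\ref{expand}) and H\"older's inequality, for every set $U$ of at most $3s_2$ indices,
$$\re(\bh^\hh\bg_0)\ge c_1D^2-K_4Dd^2\ge\frac{c_1}2d^2\|\bx\|^2,\qquad\|(\bg_0)_U\|\le2K_4D\|\by\|\le8K_4d\|\bx\|^2.$$

Let $U$ consist of the supports of $\bx$ and $\by$ and the indices kept in the next iterate $\by^+$. By (\ref{scale}), $u=\tau\|\bx\|^2$ lies in $[c_2/2,3c_2]$. Hence
$$\|\bh-\tau(\bg_0)_U\|^2\le(1-c_1u+64K_4^2u^2)d^2\le(1-c_1c_2/4)d^2\le(1-2c_3)^2d^2.$$
Lemma \ref{lem-ht} now gives
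$$\dist(\by^+,\xd)\le(1+c_3)\big((1-2c_3)d+2\tau\omega\|\by\|\big)\le(1-c_3)d+\omega/\|\xd\|.$$
Since $\omega\le c_3\alpha$, the right-hand side is at most $\bar r$. Iterating the inequality proves the theorem.
\end{proof}

\section{Conclusions}\label{sec-con}

We have shown that restricted stability above an explicit constant, together with a bound on the energy of small sets of rows, makes robust sparse PR solvable in polynomial time for real and complex signals. The design need not be random or specially structured, and no initial point is required. The order of the condition does not depend on the ambient dimension. It is $s^{O(\log s)}$ for arbitrary signals, and $O(s^2)$ for smoothed signals or under (A3).

Two questions remain open. The first is whether (A1) and (A2) at an order polynomial in $s$ suffice for every signal. By Theorem \ref{thm-screen}, a signal that defeats screening loses this property under an inverse-polynomial random perturbation. The second is whether the half-thresholding iteration of \cite{FYXL}, started from the output of Algorithm \ref{alg}, attains the rate of Theorem \ref{thm-rate}.

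\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem-ht}}

We may assume that $m<p$. Let $J$ be the set of kept indices and $\Gamma=\supp(\bx)$. The set $J\setminus\Gamma$ has at least $m-s$ elements, and each entry of $\bz$ on it is at least as large in modulus as each entry on $\Gamma\setminus J$. Hence
$$\|\bz_{\Gamma\setminus J}\|^2\le\frac s{m-s}\|\bz_{J\setminus\Gamma}\|^2\le\frac s{m-s}\|\bz_U-\bx\|^2.$$
The lemma follows from $\mathcal{T}_m(\bz)-\bx=(\bz_{J\cup\Gamma}-\bx)-\bz_{\Gamma\setminus J}$. \qed

\section{Proof of Lemma \ref{lem-sub}}

Let $E=\{|P|\le t\}$ and $E_u=\{v:(u,v)\in E\}$, and write $|\cdot|$ for Lebesgue measure. For $u'>u$, the function $v\mapsto P(u',v)-P(u,v)$ has derivative at least $u'-u$, and it has modulus at most $2t$ on $E_u\cap E_{u'}$. Therefore
$$|E_u\cap E_{u'}|\le\min\Big\{1,\frac{4t}{|u-u'|}\Big\}\le\Big(\frac{4t}{|u-u'|}\Big)^{2/3}.$$
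By Cauchy's inequality,
$$|E|^2\le\int_0^1\!\!\int_0^1|E_u\cap E_{u'}|\,\mathrm{d}u\,\mathrm{d}u'\le\frac92(4t)^{2/3}\le16t^{2/3}.$$
This proves the lemma. \qed

\end{document}
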